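# A Short Regret Proof for Hierarchical Beam Alignment via Observed Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hierarchical Beam Alignment (HBA) algorithm of Wu *et al.* finds a good millimeter-wave (mmwave) beam by optimistic tree search. Its main guarantee is an $O(\sqrt{T\log T})$ bound on the expected cumulative regret. The existing proof, inherited from hierarchical optimistic optimization (HOO), counts the visits to each suboptimal node and then prices each visit. We give a shorter proof that does neither. A large index at a node is the same thing as a small total loss observed in its subtree, so one expectation bounds the regret of that subtree. This removes the visit-count lemma, one of the two concentration arguments, and every use of smoothness away from the optimum. The proof keeps the full rate for every near-optimality exponent. It also covers the Gaussian rewards for which HBA was stated, where the original concentration step fails.

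***Index Terms*** – beam alignment, multi-armed bandit, hierarchical optimistic optimization, regret, local smoothness.

## I. Introduction

A mmwave link relies on narrow beams, and a good beam must be found before data can be sent at a high rate. Measuring every beam is slow when the codebook is large. Wu *et al.* [1] observed that neighboring beams give similar received signal strength (RSS), and designed HBA to exploit this. HBA grows a binary tree over the beam space and concentrates its measurements in the regions that look best. The main theorem of [1], Theorem 2 there, states that its expected cumulative regret over $T$ time slots is $O(\sqrt{T\log T})$.

The proof in [1] follows the analysis of HOO [2], [3]. One concentration argument shows that optimal nodes rarely have small indices. A second shows that frequently visited suboptimal nodes rarely have large indices. The two are combined into a bound on the number of visits, and a smoothness condition converts visits into regret. The visit counts are only an intermediate quantity. Can the regret be read from the index directly?

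We show that it can. Multiplying the index inequality at a node by its number of samples turns it into a bound on the total observed loss below that node. We apply this once, at the last visit in which the index is large, and take expectations. The noise then drops out because it has mean zero.

This paper makes three contributions.

- We prove the regret bound of [1], for the unmodified algorithm, from one deviation estimate and one inequality that holds at every node.
- We justify the confidence margin of HBA under Gaussian noise, which closes a gap in [1].
- We need smoothness only along one branch of the tree, so the result also applies to HOO under local smoothness.

Section II discusses earlier analyses, and Sections III and IV recall the model and the algorithm. Section V states the results, Section VI compares the proofs, and Section VII concludes. The proofs are in the Appendix and use no result from the bandit literature.

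## II. Related Work

Bubeck *et al.* introduced HOO and bounded its regret under a weak Lipschitz condition [2], [3]. Theirs is the closest earlier proof and the simplest one we know. We keep three of its ideas: propagating optimism up a branch, cutting the tree where the cells cease to be near-optimal, and balancing the depth of the cut against the horizon. Wu *et al.* scaled the confidence margin by the noise level and adapted that proof [1].

Grill *et al.* replaced the metric assumptions by local smoothness with respect to the partition, and stated that the HOO bound survives [4]. Our assumptions follow their formulation. Shang *et al.* later pointed out that this guarantee was not known for HOO [5]. They proved it instead for the HCT algorithm, which samples a node repeatedly before splitting it. Li *et al.* gave a general analysis of algorithms of that kind [6]. Those analyses do not cover HBA, which selects each node only once.

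Our individual tools are standard. The deviation estimate is a peeling argument in the style of Garivier and Moulines [7]. Inspecting an index at the last pull is common in the analysis of upper confidence bound policies; see, e.g., [8]. Removing the noise by an expectation is Wald's identity, which also appears in the boundary-crossing analysis of such policies [9]. Absorbing a fraction of the regret into the left-hand side is the self-bounding technique, used for instance in [10]. What differs from [1]–[3] is that we apply these tools to the observed loss of a whole subtree.

## III. System Model and Problem Formulation

### A. Beam Alignment Model

As in [1], the beam space is mapped to $\mathcal X=[0,1]$, and the normalized mean RSS is a function $f:\mathcal X\to[0,1]$ with maximum $f^\star=f(x^\star)$. With a codebook of $N$ beams, $\mathcal X$ is divided into $N$ intervals and $f$ is constant on each. We also allow general $f$. The *gap* of a point is $\Delta(x)=f^\star-f(x)$.

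In slot $t$, the transmitter measures a point $X_t$ and observes $r_t=f(X_t)-\xi_t$. Let $\mathcal F_{t-1}$ contain everything known just before $r_t$ is observed, including $X_t$. For a known $\sigma>0$, we assume

$$
\mathbb E\left[e^{\lambda\xi_t}\mid\mathcal F_{t-1}\right]\le e^{\lambda^2\sigma^2/2},\qquad \forall\lambda\in\mathbb R. \tag{1}
$$

The Gaussian rewards of variance $\sigma^2$ in [1] satisfy (1) with equality. Expanding (1) at $\lambda=0$ shows that $\xi_t$ has conditional mean zero and conditional variance at most $\sigma^2$.

### B. Problem Formulation

The quantity to be bounded is the expected cumulative regret

$$
R(T)=\mathbb E\sum_{t=1}^T\Delta(X_t).
$$

We work with the *observed loss* $Y_t=f^\star-r_t=\Delta(X_t)+\xi_t$. With $\bar\sigma=\sqrt{1+\sigma^2}$, it satisfies

$$
\mathbb E[Y_t\mid\mathcal F_{t-1}]=\Delta(X_t),\qquad \mathbb E[Y_t^2\mid\mathcal F_{t-1}]\le\bar\sigma^2. \tag{2}
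$$

## IV. Hierarchical Beam Alignment

### A. The Algorithm

Each node $v$ of the infinite binary tree carries a dyadic interval $C_v$, called its cell. The root carries $[0,1]$, and the children of a node carry the two halves of its cell. For parameters $\rho_1>0$ and $\gamma\in(0,1)$, put $\delta_h=\rho_1\gamma^h$. We write $\delta_v=\delta_h$ when $v$ has depth $h$.

Each slot *selects* one node and *visits* all nodes on the path from the root to it, both ends included. Let $I_v(t)$ be the indicator that slot $t$ visits $v$; it is $\mathcal F_{t-1}$-measurable. Let $N_v(t)=\sum_{s\le t}I_v(s)$. If $N_v(t)>0$, HBA computes

$$
E_v(t)=\frac{1}{N_v(t)}\sum_{s\le t}I_v(s)r_s+\sqrt{\frac{2\sigma^2\log t}{N_v(t)}}+\delta_v, \tag{3}
$$

$$
Q_v(t)=\min\Big\{E_v(t),\ \max_{u\text{ child of }v}Q_u(t)\Big\}. \tag{4}
$$

If $N_v(t)=0$, both values are $+\infty$.

In slot $t$, HBA descends from the root, always moving to a child with the larger value $Q(t-1)$ and breaking ties at random. It selects the first node below the root that has not been selected before, and $X_t$ is the center of its cell.

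The implementation in [1] also has a terminating condition, which plays no part in the regret analysis there. We likewise let the search run for all $T$ slots. Since $\Delta\ge0$, our bound also covers the regret accumulated up to an earlier termination.

### B. The Index as a Loss Bound

Multiplying (3) by $N_v(t)$ shows that, for $t\ge1$ and any $\epsilon$,

$$
E_v(t)\ge f^\star-\epsilon
\iff
\sum_{s\le t}I_v(s)Y_s\le(\delta_v+\epsilon)N_v(t)+\sqrt{2\sigma^2N_v(t)\log t}. \tag{5}
$$

Both sides hold when $N_v(t)=0$. We use (5) from right to left along one near-optimal branch, and from left to right at the nodes that HBA visits.

## V. Regret Performance Analysis

We first state the two properties of $f$ on which the proof in [1] rests.

**Assumption 1 (Local smoothness).** There is a branch $v_0^\star,v_1^\star,\dots$ from the root whose cells contain $x^\star$, such that $\Delta\le\delta_h$ on the cell of $v_h^\star$ for every $h$.

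In [1], the bounded diameter condition is taken to bound the variation of $f$ by $\delta_h$ on every cell of depth $h$. Assumption 1 is the special case used in Appendix C there.

**Definition 1 (Unresolved node).** A node of depth $h$ is *unresolved* if its cell contains a point with $\Delta<2\delta_h$ and a point with $\Delta>0$. The set of these nodes is $\Phi_h$.

**Assumption 2 (Near-optimality exponent).** There are constants $c>0$ and $\kappa\ge0$ such that $|\Phi_h|\le c\gamma^{-\kappa h}$ for every $h$.

Appendix D of [1] quotes this estimate from the HOO analysis, for the larger set of all $2\delta_h$-optimal nodes, and then takes $\kappa=0$. It does not follow from an upper Hölder bound on $\Delta$ alone, so we state it explicitly. Corollary 1 verifies it in both settings relevant to [1]. In particular, it holds automatically for a finite codebook.

Fix integers $T\ge2$ and $H\ge1$, and put

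$$
\epsilon=\delta_H,\qquad k=\lceil\log_2T\rceil,\qquad A=\sigma\sqrt{2\log T}+\bar\sigma.
$$

**Definition 2 (Optimistic slot).** Slot $t$ is *optimistic* if $E_v(t-1)\ge f^\star-\epsilon$ for every node $v$ that it visits. Let $B_t$ be the indicator that slot $t$ is not optimistic; it is $\mathcal F_{t-1}$-measurable.

The first lemma says that almost all slots are optimistic.

**Lemma 1.** Under Assumption 1,

$$
b:=\mathbb E\sum_{t=1}^TB_t\le1+4k(H+2k)T^{1/4}.
$$

*Proof.* See Appendix A.

For a node $v$, define its expected regret, its expected number of visits, and its expected number of non-optimistic visits by

$$
G_v=\mathbb E\sum_{t=1}^TI_v(t)\Delta(X_t),\qquad n_v=\mathbb E N_v(T),\qquad b_v=\mathbb E\sum_{t=1}^TI_v(t)B_t.
$$

**Lemma 2.** Every node $v$ satisfies

$$
G_v\le(\delta_v+\epsilon)n_v+A\sqrt{n_v}+\bar\sigma b_v.
$$

*Proof.* See Appendix B.

*Remark 1.* Lemma 2 is the step that shortens the analysis. It uses only (2) and (5), with no tail bound and no smoothness. It bounds the regret actually incurred in a cell, so the worst point of the cell never has to be controlled.

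Summing Lemma 2 over a cut of the tree gives the main result.

**Theorem 1.** Under Assumptions 1 and 2, HBA satisfies

$$
R(T)=O\Big(T^{\frac{\kappa+1}{\kappa+2}}(\log T)^{\frac1{\kappa+2}}\Big),
$$

with a constant that depends only on $\sigma,\rho_1,\gamma,c,\kappa$. In particular, $R(T)=O(\sqrt{T\log T})$ when $\kappa=0$.

*Proof.* See Appendix C.

This is Theorem 2 of [1], together with the general rate displayed at the end of its proof. It remains to verify Assumption 2 in the cases of interest.

**Corollary 1.** Let Assumption 1 hold.

1. For a codebook of $N$ beams, Assumption 2 holds with $\kappa=0$. Hence $R(T)=O(\sqrt{T\log T})$.
2. Let $\gamma=2^{-\beta}$, which is the rate at which cells shrink under the dissimilarity $w|x-y|^\beta$ of [1]. If $\Delta(x)\ge c_L|x-x^\star|^\alpha$ on $[0,1]$ with $c_L>0$ and $\alpha\ge\beta$, then Assumption 2 holds with $\kappa=1/\beta-1/\alpha$. Hence $R(T)=O(\sqrt{T\log T})$ when $\alpha=\beta$.

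*Proof.* See Appendix D.

*Remark 2.* The proof of Theorem 1 uses only two facts about the cells: they are nested, and $X_t$ lies in the selected cell. It therefore holds for any binary tree of cells in any space. HOO with rewards in $[0,1]$ is the case $\sigma=1$, where (1) holds by Hoeffding's lemma. Thus HOO attains its usual rate under local smoothness, without the weak Lipschitz condition. This is the guarantee stated in [4] and described as unknown in [5].

## VI. Comparison with the Earlier Proof

The table lists the steps of the argument in [1]–[3] and what becomes of each.

| Earlier step | Present proof |
|---|---|
| Deviation bound on the optimal branch | Lemma 1 |
| Splitting visits by a count threshold and by where they leave the optimal branch | Not needed |
| Second deviation bound, for suboptimal nodes | Not needed |
| Bound on the expected number of visits | Replaced by Lemma 2 |
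| Showing that all points of a near-optimal cell are near-optimal | Not needed |
| Separate estimates on three subtrees | One inequality summed over a cut |

Lemma 1 has to prove more than its earlier counterpart. Appendix C of [1] bounds the probability that a sum of $n$ noise terms exceeds $a$ by $\exp(-2a^2/(n\sigma^2))$. This is valid for noise confined to an interval of length $\sigma$, but false for Gaussian noise of variance $\sigma^2$. For example, with $n=1$ and $a=2\sigma$, the probability is about $0.023$, which exceeds $e^{-8}$. With the correct exponent, each term $t^{-4}$ in the union bound of [1] becomes $t^{-1}$, and that bound is vacuous.

Steps 1 and 2 of Appendix A serve only to repair this. Where the earlier proof is valid, (1) holds with $\sigma/2$ in place of $\sigma$, and a plain union bound replaces both steps. At time $t$ there are at most $t+1$ visited nodes on the optimal branch and $t$ possible sample sizes, each pair failing with probability at most $t^{-4}$. This gives $b\le\sum_{t\ge1}(t+1)t^{-3}<3$.

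## VII. Conclusion

We have proved the regret bound of HBA by reading its index as a bound on observed loss. Concentration and smoothness are needed on a single branch, and the rest of the tree is handled by taking expectations. The argument keeps the original algorithm and rate, is valid for Gaussian rewards, and applies to HOO under local smoothness.

## Appendix

### A. Proof of Lemma 1

**Step 1: Choosing a short branch.** The node $v_H^\star$ has $4^k\ge T^2$ descendants at depth $H+2k$, and only $T$ nodes are selected in $T$ slots. Hence some fixed descendant $z$ at that depth is selected by time $T$ with probability at most $1/T$.

Each of the $H+2k$ proper ancestors $u$ of $z$ either lies on the branch of Assumption 1 or descends from $v_H^\star$. In both cases $\Delta\le\delta_u+\epsilon$ on $C_u$. By (5), we therefore have $E_u(t)\ge f^\star-\epsilon$ unless

$$
S_u(t):=\sum_{s\le t}I_u(s)\xi_s>\sqrt{2\sigma^2N_u(t)\log t}. \tag{6}
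$$

**Step 2: Bounding the probability of (6).** Fix $u$ and $1\le t<T$. For $i=1,\dots,k$, put

$$
\lambda_i=\frac{2^{-i}\sqrt{2\log t}}{\sigma},\qquad M_i=\exp\Big(\lambda_iS_u(t)-\tfrac12\lambda_i^2\sigma^2N_u(t)\Big).
$$

Applying (1) slot by slot gives $\mathbb E M_i\le1$. If (6) holds, then $1\le N_u(t)<T$, so $\theta=2^{-i}\sqrt{N_u(t)}$ lies in $[1/2,1)$ for some $i\in\{1,\dots,k\}$. For this $i$,

$$
M_i\ge t^{2\theta-\theta^2}\ge t^{3/4}.
$$

By Markov's inequality, (6) has probability at most $kt^{-3/4}$.

**Step 3: Passing to the visited nodes.** Suppose that $z$ has not been selected by time $t$ and that (6) fails at all its proper ancestors. Then $Q_z(t)=+\infty$, and applying (4) upward from $z$ shows that the root has $Q$-value at least $f^\star-\epsilon$. By (4), $Q$-values do not decrease along the path that HBA follows, and $E_v(t)\ge Q_v(t)$ at every node. Thus slot $t+1$ is optimistic.

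Slot 1 is always optimistic, so

$$
b\le\sum_{t=1}^{T-1}\Big(\frac1T+(H+2k)k\,t^{-3/4}\Big)\le1+4k(H+2k)T^{1/4}.\qquad\blacksquare
$$

### B. Proof of Lemma 2

Let $\tau\le T$ be the last optimistic slot that visits $v$. The total loss of the earlier visits to $v$, if there are any, is bounded by (5) at time $\tau-1$. The loss $Y_\tau$ is at most the square root of the sum of squared losses over all visits. The later visits are not optimistic. Hence, with all sums over $t\le T$,

$$
\begin{aligned}
\sum_tI_v(t)Y_t\le{}&(\delta_v+\epsilon)N_v(T)+\sqrt{2\sigma^2N_v(T)\log T}\\
&+\Big(\sum_tI_v(t)Y_t^2\Big)^{1/2}+\sum_tI_v(t)B_t|Y_t|.
\end{aligned}
$$

If there is no such $\tau$, the last term alone bounds the left side. So the inequality holds on every sample path, and it no longer involves $\tau$.

Now take expectations, using (2) and the $\mathcal F_{t-1}$-measurability of $I_v(t)$ and $B_t$. The left side has expectation $G_v$. By Jensen's inequality, the four terms on the right have expectations at most

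$$
(\delta_v+\epsilon)n_v,\qquad \sigma\sqrt{2n_v\log T},\qquad \bar\sigma\sqrt{n_v},\qquad \bar\sigma b_v.
$$

Their sum is the claimed bound. $\blacksquare$

### C. Proof of Theorem 1

We may assume that $\Delta$ is not identically zero, so the root is unresolved. Starting from the root, keep splitting every unresolved node of depth less than $H$ into its two children. Let $\mathcal L$ be the set of leaves of the resulting finite, deterministic tree. This tree has $|\mathcal L|-1$ inner nodes, and at most $2|\Phi_{h-1}|$ leaves at each depth $h=1,\dots,H$.

**Step 1: Bounding the regret of a leaf.** Let $v\in\mathcal L$ have $G_v>0$. Either $v$ has depth $H$, so that $\delta_v=\epsilon$, or $\Delta\ge2\delta_v$ throughout $C_v$, so that $G_v\ge2\delta_vn_v$. In both cases,

$$
\delta_vn_v\le\epsilon n_v+\tfrac12G_v.
$$

Combining this with Lemma 2 and $A\sqrt{n_v}\le\frac12\delta_vn_v+A^2/(2\delta_v)$ gives

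$$
G_v\le\tfrac34G_v+\tfrac52\epsilon n_v+\frac{A^2}{2\delta_v}+\bar\sigma b_v.
$$

Therefore

$$
G_v\le10\epsilon n_v+\frac{2A^2}{\delta_v}+4\bar\sigma b_v, \tag{7}
$$

which also holds trivially when $G_v=0$.

**Step 2: Summing over the leaves.** Each slot either selects an inner node or visits exactly one leaf. An inner node is selected at most once, at a cost of at most 1. Thus $R(T)\le\sum_{v\in\mathcal L}(1+G_v)$, while $\sum_{v\in\mathcal L}n_v\le T$ and $\sum_{v\in\mathcal L}b_v\le b$. By (7),

$$
R(T)\le10\delta_HT+2\sum_{h=1}^H|\Phi_{h-1}|\Big(1+\frac{2A^2}{\delta_h}\Big)+4\bar\sigma b.
$$

Since $A^2=O(\log T)$, Assumption 2 bounds the middle term by a geometric sum, and

$$
R(T)=O\big(\gamma^HT+\gamma^{-(\kappa+1)H}\log T+b\big).
$$

Let $H$ be the least integer with $\gamma^H\le(\log T/T)^{1/(\kappa+2)}$. Then $1\le H=O(\log T)$, and the first two terms have the order stated in the theorem. By Lemma 1, $b=O(T^{1/4}\log^2T)$, which is of lower order. $\blacksquare$

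### D. Proof of Corollary 1

1. The gap takes finitely many values. Hence, for all large $h$, the inequality $\Delta(x)<2\delta_h$ forces $\Delta(x)=0$. An unresolved cell at such a depth contains points with different gaps, so it contains one of the $N-1$ boundaries between beams. Each boundary lies in at most two cells of depth $h$, so $|\Phi_h|\le2N$. Only finitely many depths remain, and thus $\sup_h|\Phi_h|<\infty$.

2. An unresolved cell of depth $h$ contains a point within distance $\ell_h=(2\delta_h/c_L)^{1/\alpha}$ of $x^\star$. The cells have length $2^{-h}=\gamma^{h/\beta}$, so

$$
|\Phi_h|\le2^{h+1}\ell_h+2=2(2\rho_1/c_L)^{1/\alpha}\gamma^{-h(1/\beta-1/\alpha)}+2.
$$

In both cases the regret bound follows from Theorem 1. $\blacksquare$
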